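\documentclass[11pt,letterpaper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{typearea}
\typearea{14}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LPF}{\mathrm{LPF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\title{A Near-Exact Analysis for Flow Time Scheduling\\ with Arbitrary Worst-Case Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to an additive logarithm, the competitive ratio for total flow time on a single machine in every model where each job, separately from the others, shows adversarially chosen signals as it is processed in integer steps. Let $\kappa$ be the worst ratio between the size of a job and the best lower bound that its signals ever give on its remaining time. No randomized algorithm is better than $\kappa$-competitive, and a deterministic algorithm is $(\kappa+O(\log 2\kappa))$-competitive. We also show that in the $\eps$-clairvoyant setting, the ratio $\ceil{1/\eps}$ of Shortest Lower-Bound First is exactly optimal even among randomized algorithms.
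\end{abstract}

\section{Introduction}

Jobs arrive over time at a single machine, which may preempt them. We want to minimize their total flow time, the sum of the delays between release and completion. If processing times are known on arrival, Shortest Remaining Processing Time is optimal~\cite{Sch68}. If nothing is known, no algorithm has a bounded competitive ratio, even with randomization~\cite{MPT94}.

Gupta, Kaplan, Lindermayr, Schl\"oter, and Yingchareonthawornchai~\cite{GKLSY25} asked how much knowledge is needed to escape this lower bound. They studied the $\eps$-clairvoyant setting, where the size of a job is revealed when an $\eps$-fraction of it is left. They proved that Shortest Lower-Bound First (SLF) is $\ceil{1/\eps}$-competitive, and later simplified the proof~\cite{GKLSY26a}. Other papers treat size predictions~\cite{BLMP04,ALT21,ALT22,GKPW26}, jobs made of gradually revealed operations~\cite{LSSS26}, and estimates that arrive during processing~\cite{GKLSY26b}. Each of these works fixes one kind of information. We answer the question for the following class of models, which contains the integer-time versions of all of them.

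\begin{defn}[Signal model]
A \emph{signal model} is any nonempty set $\M$ of nonempty finite words over any alphabet. An instance gives each job $j$ an integer release date $q_j\ge 0$ and an arbitrary word $w_j\in\M$. The size of $j$ is $p_j=|w_j|$. In each unit time slot the machine processes at most one job. While $j$ is active and has received $e$ units of processing, the algorithm sees the first $e+1$ letters of $w_j$, which we call the \emph{history} of $j$. The algorithm also notices when $j$ completes.
\end{defn}

\begin{defn}[Opacity]
For a history $u$, let
\[
\ell(u):=\min\{|w|-|u|+1 : w\in\M \text{ has prefix } u\}
\]
be the least remaining time consistent with $u$. The \emph{peak} $\pi(u)$ is the maximum of $\ell(u')$ over the nonempty prefixes $u'$ of $u$, including $u$ itself. The \emph{opacity} of $\M$ is
\[
\kappa(\M):=\sup_{w\in\M}\frac{|w|}{\pi(w)}\in[1,\infty].
\]
\end{defn}

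Competitive ratios are measured against the clairvoyant optimum, over instances with any number of jobs. Randomized algorithms face an oblivious adversary. Logarithms are binary.

\begin{theorem}\label{thm:main}
Let $\M$ be a signal model with opacity $\kappa$. For minimizing the total flow time on a single machine:
\begin{enumerate}[(i),nosep]
\item every randomized algorithm has competitive ratio at least $\kappa$;
\item if $\kappa<\infty$, there is a deterministic algorithm with competitive ratio at most $\kappa+O(\log 2\kappa)$, where the hidden constant is absolute.
\end{enumerate}
\end{theorem}

Thus a bounded ratio is possible exactly when every job certifies, at one moment of its life, that a constant fraction of it remains. Upper bounds on sizes, all other content of the signals, and randomization are together worth at most an additive logarithm.

To find the competitive ratio of a model, it now suffices to look at a single job. Table~\ref{tab:models} lists the outcome for five models, which are defined in Section~\ref{sec:models}. For gradually revealed jobs, this closes the gap between $\Omega(m)$ and $O(m^2)$. For predictions and online estimates, it identifies the leading constant. Progress bars were studied in~\cite{BCLS25} for total completion time. The last row shows that for flow time, any additive error below one half can be tolerated.

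\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Model & Previous bounds & Opacity $\kappa$\\
\hline
Predictions with distortion $\mu$ & $\Theta(\mu)$ \cite{ALT22,GKPW26} & $\mu$\\
Online estimates & $\Theta(\mu/\eps)$ \cite{GKLSY26b} & $\mu/\eps$\\
$\eps$-signaling, $\eps\le 1/2$ & $O(1/\eps^2)$ \cite{GKLSY26b} & $(1-\eps)/\eps^2$\\
At most $m$ operations & $\Omega(m)$, $O(m^2)$ \cite{LSSS26} & $m$\\
Progress bar with error $\delta<1/2$ & & $(1-\sqrt{2\delta})^{-2}+O(1)$\\
\hline
\end{tabular}
\caption{In each row, the optimal deterministic and randomized ratios lie between $\kappa$ and $\kappa+O(\log 2\kappa)$.}
\label{tab:models}
\end{table}

The algorithm uses $\kappa$ only to tune one parameter. For any fixed $\eta\in(0,1]$, it achieves the ratio $(1+\eta)\kappa+O(\log(2\kappa/\eta))$ without knowing $\kappa$. In the first four rows, this version needs no parameter of the model. Theorem~\ref{thm:main} does not characterize models with random signals, or with constraints that couple different jobs.

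In the $\eps$-clairvoyant setting we remove the gap entirely. There, \cite{GKLSY25} gave lower bounds of $\ceil{1/\eps}$ for deterministic algorithms and $\Omega(1/\eps)$ for randomized algorithms.

\begin{theorem}\label{thm:slf}
For every $\eps\in(0,1]$, every randomized $\eps$-clairvoyant algorithm, in the continuous-time model of~\cite{GKLSY25,GKLSY26a}, has competitive ratio at least $\ceil{1/\eps}$. Hence SLF is optimal among randomized algorithms.
\end{theorem}

\subsection{Technical Overview}

The upper bound is a proof of local competitiveness. Fix a time $t$, and let $O$ be the set of jobs that the optimum has not finished by $t$. Three ideas lead to a bound of about $\kappa|O|$ on the algorithm's queue.

\paragraph{Peaks instead of Current Lower Bounds.}
Running the job with the smallest value of $\ell$, as SLF does, fails already for jobs with two operations~\cite{LSSS26}. We rank jobs by their peaks, which generalizes the job classes of~\cite{LSSS26,GKLSY26b}. As in the Fast Forward Lemma of~\cite{GKLSY26a}, we charge the volume left on jobs outside $O$ to the work that the algorithm has spent on jobs in $O$. A job with peak $x$ has received at most $\kappa x$ units of work. A job that is set aside just as its peak rises to $x$ has at least $x$ units left. So each job of $O$ pays for $\kappa$ such \emph{fresh} jobs. The difficulty lies in the other, \emph{ongoing} jobs, which may have almost no volume left. Both terms come from~\cite{GKLSY26b}.

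\paragraph{Patient Frames instead of Balancing.}
A known way to limit ongoing jobs is to continue one of them while a single smaller job waits. This rule goes back to~\cite{BLMP04}. In~\cite{GKPW26,LSSS26,GKLSY26b} it is triggered by the overall share of fresh jobs. The optimum can finish the waiting job in the meantime, so a job of $O$ may be charged twice. We keep the jobs in a stack of \emph{frames}, and allow waiting only when all fresh jobs in the lower frames are much larger. One of the two charges then becomes negligible.

\paragraph{Lifting instead of Rounding.}
Rounding peaks to powers of two loses a constant factor. Not rounding them lets every slightly smaller arrival create a new ongoing job. We round adaptively: a few jobs may be rounded up a long way, and many jobs a short way. This costs $O(\log 2\kappa)$ per job of $O$. Whenever the rounding budget forces a new frame, many fresh jobs have nearly the same peak. In most cases their volume has enough slack to pay for that frame.

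\medskip
Both lower bounds use a random batch followed by a stream of short jobs, as in~\cite{MPT94,ALT22}. We choose the batch so that, whatever the algorithm has seen, a job is very unlikely to have more time left than a given peak.

\section{The Lowest-Peak-First Algorithm}

Our algorithm, Lowest Peak First (LPF), reads the signals only through one number per job.

\begin{defn}[Scores]
Suppose that an active job $j$ with elapsed time $e$ shows a number $x_j(e)\ge1$, which is nondecreasing in $e$. For $\alpha,\beta>0$, these numbers are \emph{$(\alpha,\beta)$-scores} if for all $j$ and $0\le e<p_j$:
\begin{enumerate}[(S1),nosep]
\item $p_j-e\ge\alpha\, x_j(e)$ whenever $e=0$ or $x_j(e)>x_j(e-1)$;
\item $e+1\le\beta\, x_j(e)$.
\end{enumerate}
\end{defn}

The last score $x$ of a job satisfies $\alpha x\le p_j\le\beta x$, so $\beta/\alpha\ge1$.

\begin{observation}\label{obs:scores}
In a signal model of finite opacity $\kappa$, the peaks are $(1,\kappa)$-scores. Conversely, if some function of the history gives $(\alpha,\beta)$-scores for all words of $\M$, then $\kappa(\M)\le\beta/\alpha$.
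\end{observation}

\begin{proof}
At release and whenever it increases, the peak equals the current value of $\ell$. This gives (S1). For (S2), let $w\in\M$ be a shortest word with prefix $u$. Every prefix $u'$ of $w$ longer than $u$ has $\ell(u')\le|w|-|u'|+1<\ell(u)$. Hence $\pi(w)=\pi(u)$, and $|u|\le|w|\le\kappa\,\pi(u)$.

For the converse, let $x$ be the last score of a word $w$, and let $u$ be the first history of $w$ with that score. Condition (S1) applies to every word with prefix $u$, so $\pi(w)\ge\ell(u)\ge\alpha x$. Condition (S2) gives $|w|\le\beta x$.
\end{proof}

LPF has an integer parameter $g\ge0$. It knows neither $\alpha$ nor $\beta$. The \emph{height} $y_j\ge0$ of an active job is the logarithm of its current score. LPF also maintains a \emph{level} $z_j\ge y_j$, which never decreases, and marks each job as \emph{fresh} or \emph{ongoing}. A newly released job is fresh and has $z_j=y_j$.

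\begin{defn}[Admissible levels]
A \emph{dyadic interval} is an interval $I=[a2^s,(a+1)2^s)$ with $a,s\in\mathbb Z$. Its length is $|I|=2^s$. A fresh job $j$ \emph{straddles} $I$ if $y_j$ lies in the lower half of $I$ and $z_j$ lies in the upper half. The levels are \emph{admissible} if every dyadic interval $I$ is straddled by at most $1/|I|$ fresh jobs.
\end{defn}

A fresh job with $z_j>y_j$ straddles exactly one dyadic interval. If the levels are admissible, this interval has length at most $1$, so $\floor{y_j}=\floor{z_j}$.

\begin{defn}[Frames]
The active jobs are partitioned into a stack of nonempty \emph{frames} $F_1,\dots,F_d$, with $F_d$ on top. The level of $F_i$ is $\lambda_i:=\min_{j\in F_i}z_j$. The frame $F_i$ is \emph{patient} if every frame $F_k$ with $k<i$ that contains a fresh job satisfies $\lambda_k\ge\lambda_{i-1}+g$. In particular, $F_1$ is patient.
\end{defn}

To \emph{merge} the top frame means to move its jobs into $F_{d-1}$ and remove it from the stack. The procedure \textsc{Merge} runs as long as $d\ge2$, all jobs of $F_d$ are fresh, and one of the following rules applies. In each iteration it uses the first rule that applies.
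\begin{enumerate}[(M1),nosep]
\item If setting $z_j:=\max\{z_j,\lambda_{d-1}\}$ for all $j\in F_d$ keeps the levels admissible, then do so and merge $F_d$.
\item If $F_{d-1}$ is patient and $|F_{d-1}|=|F_d|=1$, then merge $F_d$ without changing any level.
\end{enumerate}

\medskip\noindent
At each integer time $t$, LPF does the following. It skips Steps 2 and 3 if the stack is empty.
\begin{enumerate}[nosep]
\item If jobs are released at time $t$, push them onto the stack as one new frame. Call \textsc{Merge}.
\item If $F_d$ consists of one ongoing and one fresh job, let $j$ be the ongoing job. Otherwise, let $j$ be a job of $F_d$ with level $\lambda_d$, an ongoing one if possible. Process $j$ during $[t,t+1)$.
\item If $j$ completes, delete it, and remove $F_d$ if it is now empty. If $j$ does not complete and now $y_j>z_j$, set $z_j:=y_j$ and mark $j$ as fresh. In the remaining case, mark $j$ as ongoing. Call \textsc{Merge}.
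\end{enumerate}

\medskip
The levels are always admissible, since a job has $z_j=y_j$ when it becomes fresh. Write $e_j(t)$ and $r_j(t)$ for the elapsed and remaining time of $j$ under LPF. Conditions (S1) and (S2) give
\begin{align}
r_j(t)&\ge\alpha2^{y_j}&&\text{if $j$ is fresh at time $t$,}\label{eq:fresh}\\
e_j(t+1)&\le\beta2^{z}&&\text{if $j$ is processed at level at most $z$ during $[t,t+1)$.}\label{eq:cap}
\end{align}

\begin{theorem}\label{thm:scores}
On any instance with $(\alpha,\beta)$-scores, and with $\kappa:=\beta/\alpha$, the total flow time of LPF is at most
\[
(1+2^{-g})\kappa+2g+80\ceil{\log\kappa}+115
\]
times the optimum.
\end{theorem}

Theorem~\ref{thm:main}(ii) follows from Observation~\ref{obs:scores} by taking $g=\ceil{\log\kappa}$. Taking $g=\ceil{\log(1/\eta)}$ gives the guarantee for unknown $\kappa$. We have not optimized the constants in the additive term.

\section{Analysis}

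In this section, $\kappa:=\beta/\alpha$ and $L:=\ceil{\log\kappa}+1$. Let $\LPF(t)$ and $\OPT(t)$ be the sets of jobs released by time $t$ and unfinished at time $t$, under LPF and under an optimal schedule.

\begin{lemma}\label{lem:local}
At every integer time $t$, we have $|\LPF(t)|\le\big((1+2^{-g})\kappa+2g+80L+35\big)\,|\OPT(t)|$.
\end{lemma}

Summing over $t$ yields Theorem~\ref{thm:scores}. Fix a time $t$ with $\LPF(t)\neq\emptyset$, and let $O:=\OPT(t)$. Since LPF never idles while a job is active, $|O|\ge1$.

\paragraph{Terminology.}
Unless we say otherwise, frames, heights, levels, and marks refer to the state after Step~1 at time $t$. A frame keeps its identity when another frame is merged into it. Let $b_i$ be the time at which $F_i$ was pushed, and let $b_{d+1}:=t+1$. Let $J_i$ be the set of jobs released during $[b_i,b_{i+1})$, so that $F_i=J_i\cap\LPF(t)$. As long as $F_i$ exists, the frames below it do not change. In particular, whether $F_i$ is patient never changes. During $[b_i,t)$ the machine is busy and processes only jobs released at or after $b_i$.

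A dyadic interval $I$ is \emph{long} if $|I|\ge2$, \emph{short} if $|I|\le2^{-L}$, and \emph{medium} otherwise. There are $L$ medium lengths, and $2^{-L}\le1/(2\kappa)$.

\medskip
We prove two main lemmas. The first bounds the number of fresh jobs, with a slack term $\Delta$. The second shows that this slack pays for most frames.

\begin{lemma}[Anchoring Lemma]\label{lem:anchor}
There are a set $G$ of fresh jobs that omits at most $3|O|$ of the fresh jobs, and a nonempty set $X$ of at most $2|O|$ reals, such that $|G|\le4\kappa|O|$ and
\[
|G|+\frac{\Delta}{2}\le\big((1+2^{-g})\kappa+4L+4\big)|O|,\qquad\text{where }\Delta:=\sum_{j\in G}\dist(y_j,X).
\]
\end{lemma}

\begin{lemma}[Frame Counting Lemma]\label{lem:frames}
With $\Delta$ as in Lemma~\ref{lem:anchor}, the number of frames satisfies $d\le\Delta/4+(g+38L+14)|O|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
By Lemma~\ref{lem:stack}(i) below, each frame has at most two ongoing jobs. Hence $|\LPF(t)|\le|G|+3|O|+2d$. By Lemma~\ref{lem:frames}, this is at most $|G|+\Delta/2+(2g+76L+31)|O|$. Lemma~\ref{lem:anchor} completes the proof.
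\end{proof}

\subsection{Stack Lemma}

We begin with invariants that hold throughout the execution.

\begin{lemma}[Stack Lemma]\label{lem:stack}
Whenever \textsc{Merge} terminates, the current stack has the following properties.
\begin{enumerate}[(i),nosep]
\item Every frame has at most two ongoing jobs. A frame without fresh jobs is a single job.
\item If $F_i$ has an ongoing job of level greater than $\lambda_i$, then $F_i$ is patient.
\item If neither $F_{i-1}$ nor $F_i$ has a fresh job, then $F_{i-1}$ is not patient.
\item For each $i\ge2$ there is a dyadic interval $I_i$ that contains the heights of at least $\floor{1/|I_i|}$ fresh jobs and whose midpoint $m_i$ satisfies $\lambda_i<m_i\le\lambda_{i-1}$. All ongoing jobs of $F_i$ have level less than $m_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a frame $F=F_i$. Its \emph{checkpoint} is the most recent termination of \textsc{Merge} at which $F$ was on top and had only fresh jobs. There was such a termination right after $F$ was pushed. We first describe how $F$ has evolved since its checkpoint.

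Merges bring only fresh jobs. So a merge into an all-fresh frame, or any other event that leaves the frame on top without an ongoing job, either ends the life of the frame or leads to a new checkpoint. Therefore, if $F$ has changed since its checkpoint, the first change was that a job $j^*$ of minimum level was processed and became ongoing. Rule (M1) does not alter the level of the receiving frame. Hence, until (M2) merges a job into $F$, the job $j^*$ has minimum level in $F$ and is the only job of $F$ that Step~2 selects.

Suppose that (M2) merges a job into $F$ while $j^*$ is ongoing. Then $F$ is patient, and $F=\{j^*\}$ just before the merge. No job has left $F$ since the checkpoint, so $F=\{j^*\}$ at the checkpoint too. We claim that from then on, while $j^*$ is ongoing,
\begin{quote}
$F$ has a fresh job, and besides $j^*$ it has at most one ongoing job $j'$. If $j'$ exists, it has minimum level in $F$ and $z_{j'}<z_{j^*}$.
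\end{quote}
Rule (M1) preserves the claim, and (M2) cannot add to $F$ because $|F|\ge2$. Now consider Step~2 with $F$ on top. If $j'$ exists, then $|F|\ge3$ and $j'$ is selected. If $j'$ does not exist, a fresh job is selected only when $|F|\ge3$ and $j^*$ does not have minimum level. In that case another fresh job remains. This proves the claim.

In particular, $j^*$ is processed only when it is the sole ongoing job of $F$. Had it ceased to be ongoing, $F$ would have disappeared or reached a new checkpoint. So one of the following cases holds now.
\begin{enumerate}[(A),nosep]
\item $F$ is unchanged since the checkpoint.
\item The job $j^*$ is ongoing and has minimum level in $F$. No other job of $F$ has been processed since the checkpoint while in $F$.
\item The job $j^*$ is ongoing, $F$ is patient, $F=\{j^*\}$ at the checkpoint, and the claim above holds.
\end{enumerate}
Properties (i) and (ii) follow at once.

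For (iii), the frame $F_i$ is in case (B), so it was a single job at its checkpoint. By (i), $F_{i-1}$ is a single job, and it has not changed since then. Rule (M2) did not apply at the checkpoint, so $F_{i-1}$ is not patient.

For (iv), rule (M1) did not apply at the checkpoint of $F_i$. So raising the levels would have made more than $1/|I|$ fresh jobs straddle some dyadic interval $I$. Let $I_i:=I$. The levels were admissible, so some job $j\in F_i$ would have straddled $I$ after the raise but did not before. Then $y_j$ is in the lower half of $I$, and $\lambda_{i-1}$ is in the upper half. Since $y_j\le z_j<\lambda_{i-1}$ and $j$ did not straddle $I$, the level $z_j$ was in the lower half. Hence $m_i\le\lambda_{i-1}$, and the level of $F_i$ at the checkpoint was less than $m_i$.

In all three cases, the current level of $F_i$ and the levels of its ongoing jobs are at most its level at the checkpoint. Finally, at least $\floor{1/|I|}+1$ fresh jobs had heights in $I$ at the checkpoint. Except for $j^*$, none of them has been processed since.
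\end{proof}

By (iv), we always have $\lambda_1>\dots>\lambda_d$ in Step~2, and the selected job has a smaller level than every frame below the top. Together with (ii), this gives the following.

\begin{observation}\label{obs:wait}
When LPF processes a job $j$, at most one active job has a smaller level than $j$. If there is one, then the top frame is patient and consists of these two jobs. Moreover, for $i<d$, all processing during $[b_{i+1},t)$ is at levels less than $\lambda_i$.
\end{observation}

\subsection{Anchoring Lemma}

The only fact that we need about the optimum is a form of the standard excess inequality; compare~\cite{GKPW26,GKLSY26b}.

\begin{lemma}\label{lem:volume}
Let $s\in[b_1,t]$ be an integer, and let $W(s)$ be the work that LPF does during $[s,t)$ on jobs released before $s$. Then
\[
\sum_{j\in\LPF(t)\setminus O:\ q_j\ge s}r_j(t)\ \le\ W(s)+\sum_{j\in O:\ q_j\ge s}e_j(t).
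\]
\end{lemma}

\begin{proof}
Let $S$ be the set of jobs released during $[s,t]$. The optimum completes $S\setminus O$ within this interval, and LPF is busy throughout it. Hence $\sum_{j\in S\setminus O}p_j\le t-s=W(s)+\sum_{j\in S}e_j(t)$. Subtract $\sum_{j\in S\setminus O}e_j(t)$ from both sides.
\end{proof}

Let $h_i$ be the least integer in $[b_i,t]$ such that all processing during $[h_i,t)$ is at levels at most $\lambda_i$. By Observation~\ref{obs:wait}, $h_i\le b_{i+1}$. A job of $J_i$ is \emph{early} if it was released before $h_i$.

\begin{lemma}\label{lem:early}
If $h_i>b_i$, then $W(h_i)\le\beta2^{\lambda_i}$, the frame $F_i$ is patient, and $F_i$ contains at most two early jobs.
\end{lemma}

\begin{proof}
The job processed during $[h_i-1,h_i)$ has level greater than $\lambda_i$. Levels of jobs never decrease. So a job released before $h_i$ and processed during $[h_i,t)$ had level at most $\lambda_i$ in that slot. By Observation~\ref{obs:wait}, there is at most one such job. By~\eqref{eq:cap}, it receives at most $\beta2^{\lambda_i}$ units of work.

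For the other two claims, it suffices to find a moment after the releases at time $h_i-1$ at which the $i$th frame is patient, is on top, and has two jobs. At such a moment, it contains all active early jobs of $J_i$. If the level of this frame during $[h_i-1,h_i)$ was at most $\lambda_i$, then Observation~\ref{obs:wait} shows that this slot is such a moment. Otherwise, its level decreased later. Only (M2) decreases the level of a frame, and we take the moment just after that merge.
\end{proof}

Let $o_i:=|O\cap J_i|$. Let $o_i'$ be the number of early jobs in $O\cap J_i$, with $o'_{d+1}:=0$. Define $s_i:=h_i$ if $o_i'>0$, and $s_i:=b_i$ otherwise. A job $j\in F_i$ is \emph{counted} if $j\notin O$ and $q_j\ge s_i$. By Lemma~\ref{lem:early}, at most $3|O|$ active jobs are not counted. Let $v_i$ be the total remaining time of the counted jobs of $F_i$.

\begin{lemma}\label{lem:suffix}
For every $i$, we have $\sum_{k\ge i}v_k\le\sum_{k\ge i}(o_k+o'_{k+1})\,\beta2^{\lambda_k}$.
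\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:volume} with $s=s_i$. Its left side is at least $\sum_{k\ge i}v_k$. We have $W(s_i)\le o_i'\,\beta2^{\lambda_i}$, by $W(b_i)=0$ if $o_i'=0$ and by Lemma~\ref{lem:early} otherwise.

Put $h_{d+1}:=t+1$. Every job of $O$ released at or after $s_i$ was released during $[h_k,h_{k+1})$ for some $k\ge i$. For a given $k$ there are $o_k-o_k'+o_{k+1}'$ such jobs. By~\eqref{eq:cap}, each has elapsed time at most $\beta2^{\lambda_k}$. Adding these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Let $G$ be the set of counted fresh jobs. Give the index $k$ the \emph{anchor} $\lambda_k$ if $o_k>0$, and the anchor $\lambda_k+g$ if $o'_{k+1}>0$. An index may get both. Let $X$ be the set of all anchors, so $|X|\le2|O|$. Lemma~\ref{lem:volume} with $s=b_1$ shows that some $o_k$ is positive, so $X\ne\emptyset$.

Let $d'$ be the last index with an anchor. By Lemma~\ref{lem:suffix}, no frame above $F_{d'}$ has a counted job. For $i\le d'$, let $a_i$ be the largest anchor of any index $k\ge i$, and let $\omega_i:=1/(\alpha2^{a_i})$. With $\omega_0:=0$, the sequence $\omega_i$ is nondecreasing. Multiply the $i$th inequality of Lemma~\ref{lem:suffix} by $\omega_i-\omega_{i-1}$ and sum over $i\le d'$. This gives
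\begin{equation}\label{eq:weighted}
\sum_{k\le d'}\omega_kv_k\le\kappa\sum_{k\le d'}(o_k+o'_{k+1})\,2^{\lambda_k-a_k}\le(1+2^{-g})\kappa|O|.
\end{equation}
For $j\in G\cap F_i$, let $\delta_j:=y_j-a_i$. By~\eqref{eq:fresh}, $\omega_ir_j(t)\ge2^{\delta_j}$. So~\eqref{eq:weighted} implies
\begin{equation}\label{eq:exp}
\sum_{j\in G}2^{\delta_j}\le(1+2^{-g})\kappa|O|.
\end{equation}

We next bound the negative values of $\delta_j$. If $F_i$ has a fresh job, then $a_i\le\lambda_i$. Indeed, let $k\ge i$. An anchor $\lambda_k$ is at most $\lambda_i$. If $k$ has the anchor $\lambda_k+g$, then $F_{k+1}$ is patient by Lemma~\ref{lem:early}, and patience gives $\lambda_i\ge\lambda_k+g$.

Thus a job $j\in G\cap F_i$ with $\delta_j<0$ satisfies $y_j<a_i\le z_j$. It straddles a dyadic interval $I$ that contains $a_i$, and $|\delta_j|<|I|\le1$. In particular, every term in~\eqref{eq:exp} is at least $1/2$, so $|G|\le4\kappa|O|$.

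At most $2L|O|$ medium intervals contain an anchor. By admissibility, the jobs with $\delta_j<0$ that straddle any one of them have total $|\delta_j|$ at most $1$. Those that straddle short intervals have total $|\delta_j|$ at most $|G|/(2\kappa)\le2|O|$. Hence
\[
\sum_{j\in G:\ \delta_j<0}|\delta_j|\le(2L+2)|O|.
\]
Finally, $2^{\delta}\ge1+\delta\ln2$ for all real $\delta$, and $\dist(y_j,X)\le|\delta_j|$. Therefore
\[
|G|+\frac\Delta2\le\sum_{j\in G}\big(1+|\delta_j|\ln2\big)\le\sum_{j\in G}2^{\delta_j}+2\!\!\sum_{j\in G:\ \delta_j<0}\!\!|\delta_j|\le\big((1+2^{-g})\kappa+4L+4\big)|O|.\qedhere
\]
\end{proof}

\subsection{Frame Counting Lemma}

A \emph{block} is a maximal set of frames with the same value of $\floor{\lambda_i}$. Number the blocks $1,\dots,D$ from the bottom of the stack. We first count blocks, and then frames.

\begin{lemma}\label{lem:blocks}
It holds that $D\le(g+L+7)|O|$.
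\end{lemma}

\begin{proof}
For $j\in O\cap J_i$, let $n_j$ be the number of the block of $F_i$. Call a block $n\ge2$ \emph{quiet} if no $n_j$ lies in $[n-g-2,\,n+1]$. At most $1+(g+4)|O|$ blocks are not quiet.

Let $n$ be quiet, and let $F_i$ be one of its frames, so $i\ge2$. We claim that some frame $F_k$ with $k\le i$, in a block numbered at least $n-g-2$, has a fresh job. This is clear if $F_{i-1}$ or $F_i$ has one. Otherwise, $F_{i-1}$ is not patient by Lemma~\ref{lem:stack}(iii). Then some $F_k$ with $k\le i-2$ has a fresh job and $\lambda_k<\lambda_{i-2}+g$. This frame is at most $g$ blocks below $F_{i-2}$, which proves the claim.

Since $n$ is quiet, this fresh job is not in $O$. By admissibility, its height is at least $\floor{\lambda_k}\ge\floor{\lambda_i}$. So~\eqref{eq:fresh} and Lemma~\ref{lem:volume} with $s=b_k$ give
\[
\alpha2^{\floor{\lambda_i}}\le\sum_{j\in O:\ q_j\ge b_k}e_j(t).
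\]
Each job $j$ in this sum has $n_j\ge n+2$. By Observation~\ref{obs:wait}, it was processed only below the levels of the frames in block $n_j-1$. Those levels are less than $\floor{\lambda_i}+n+2-n_j$. By~\eqref{eq:cap}, the terms $\kappa2^{n+2-n_j}$ sum to at least $1$. This remains true if we cap each term at $1$:
\[
1\le\sum_{j:\ n_j\ge n+2}\min\{1,\kappa2^{n+2-n_j}\}.
\]
Sum over all quiet $n$. Each job of $O$ contributes at most $\sum_{s\ge0}\min\{1,\kappa2^{-s}\}\le\log\kappa+3\le L+2$. Hence $D\le1+(g+4)|O|+(L+2)|O|$, and the lemma follows from $|O|\ge1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frames}]
The intervals $I_2,\dots,I_d$ from Lemma~\ref{lem:stack}(iv) have strictly decreasing midpoints, so they are distinct. If $I_i$ is not long, it contains the heights of at least $1/|I_i|$ fresh jobs. We count the intervals in four groups.
\begin{itemize}
\item \emph{Long intervals.} The midpoint of a long $I_i$ is an integer, so $F_{i-1}$ and $F_i$ lie in different blocks. There are at most $D-1$ such intervals.

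\item \emph{Short intervals.} Let each fresh job pay $|I_i|$ to each short $I_i$ that contains its height. Each short $I_i$ receives at least $1$, and each job pays at most $2^{1-L}\le1/\kappa$. There are at most $|G|+3|O|\le7\kappa|O|$ fresh jobs, and hence at most $7|O|$ such intervals.

\item \emph{Medium intervals $I_i$ that contain the height of a fresh job outside $G$, or a point at distance less than $8|I_i|$ from $X$.} For each medium length, such a job accounts for one interval, and an anchor accounts for at most $17$. This gives at most $(3+34)L|O|$ intervals.

\item \emph{All other medium intervals.} Such an $I_i$ contains the heights of at least $1/|I_i|$ jobs $j\in G$, and each of them has $\dist(y_j,X)\ge8|I_i|$. Let each of these jobs pay $|I_i|$ to $I_i$. The payments of one job $j$ are distinct powers of two, each at most $\dist(y_j,X)/8$. They sum to at most $\dist(y_j,X)/4$. So there are at most $\Delta/4$ such intervals.
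\end{itemize}
Altogether, $d\le D+(37L+7)|O|+\Delta/4$. Lemma~\ref{lem:blocks} completes the proof.
\end{proof}

\section{Lower Bounds}

Both proofs use the following fact. Suppose that jobs are drawn independently from a finite distribution and are scheduled by a deterministic algorithm. The outcomes that produce a given sequence of observations form a product set. So, conditioned on all observations, each job is distributed as if we had conditioned only on what was seen of that job.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Fix $w\in\M$ and $\theta\in(0,1)$. Let $p:=|w|$ and $h:=\pi(w)$. For $1\le k\le p$, let $u_k$ be the prefix of $w$ of length $k$, and let $w^k$ be a shortest word of $\M$ with prefix $u_k$. Then $|w^k|\le p$ and $w^p=w$. A \emph{random job} has the word $w^K$, where $\Pr[K=k]$ is proportional to $\theta^k$.

\begin{lemma}\label{lem:posterior}
Conditioned on being unfinished with any history $u$, a random job has expected remaining time at most $h+\theta p$.
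\end{lemma}

\begin{proof}
Let $k$ be the least index such that $u$ is a prefix of $w^k$. Then $k\le|u|$. Otherwise $u$ would be a prefix of $u_k$, so $u=u_{|u|}$, and $|u|$ would be a smaller such index. If $K=k$, the remaining time is $|w^k|-|u|+1\le|w^k|-k+1=\ell(u_k)\le h$. This event has conditional probability at least $\theta^k/\sum_{k'\ge k}\theta^{k'}\ge1-\theta$. In all other cases, the remaining time is at most $p$.
\end{proof}

Release $n$ independent random jobs at time $0$. Let $\rho:=\Pr[K=p]$. Let $S$ be the total size of the jobs with $K<p$, and let $T:=\floor{\E S}$. Take a shortest word of $\M$. Its length $s$ satisfies $s\le\ell(u_1)\le h$. Release one job with this word at each of the times $T,T+s,\dots,T+(N-1)s$.

Fix a deterministic algorithm and an integer $t\in[T,T+Ns)$. The expected volume released by time $t$ is at least $\E S+n\rho p+(t-T)\ge t+n\rho p$. So the expected remaining volume is at least $n\rho p$. Given the algorithm's observations, each active job has expected remaining time at most $h+\theta p$, by Lemma~\ref{lem:posterior} and since $s\le h$. Hence the expected number of active jobs is at least $n\rho p/(h+\theta p)$. Summing over $t$, the expected total flow time is at least
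\[
Ns\cdot\frac{n\rho p}{h+\theta p}.
\]
By averaging, the same holds for randomized algorithms.

An offline schedule can work on the jobs with $K<p$ until time $T$, then run each later job upon its release, and finish the rest afterwards. During $[T,T+Ns)$, its expected number of active jobs is at most $n\rho+\E\max\{S-T,0\}+1\le n\rho+p\sqrt n+2$. Outside this interval it has at most $n$ active jobs, for at most $2np$ slots. So the expected optimal cost is at most $Ns(n\rho+p\sqrt n+2)+2n^2p$.

The competitive ratio is at least the ratio of these two expectations. Letting $N\to\infty$, then $n\to\infty$, and then $\theta\to0$ shows that it is at least $p/h$. Taking the supremum over $w$ proves the claim.\qed

\subsection{Proof of Theorem~\ref{thm:slf}}

Here sizes and times are real, and $p_j$ is revealed when $j$ has received $(1-\eps)p_j$ units of processing. We may assume $\eps<1$. Let $k:=\ceil{1/\eps}$. Since $(k-1)\eps<1$, there is an integer $m$ such that $h:=\eps+1/m$ satisfies $(k-1)h<1$. Fix a small $\theta>0$. A random job now has size $i/m$, for $i\in\{1,\dots,m\}$, with probability proportional to $\theta^i$.

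Whatever has been observed of an unfinished random job, its remaining time exceeds $h$ with probability at most $\theta$. If its size has been revealed, at most $\eps$ remains. Otherwise, let $e$ be its elapsed time, and let $i$ be least with $(1-\eps)i/m>e$. The size is $i/m$ with conditional probability at least $1-\theta$. In that case the remaining time is at most $i/m-(1-\eps)(i-1)/m\le h$.

Choose $n\ge k$ so large that among $n$ random jobs, one has size $1$ with probability at least $1-\theta$. A \emph{round} releases $n$ independent random jobs at once. Its length is their total size minus their largest size. An offline schedule finishes all but one of them within the round.

Fix a randomized algorithm. Condition on its coins and on all jobs released before the round, and run it as if no further jobs were released. Let $\sigma$ be the first time at which at most $k-1$ jobs of the round are unfinished, with $\sigma=\infty$ if there is none. The probability that $\sigma$ is finite and one of these jobs then has more than $h$ left is at most $(k-1)\theta$. Suppose that this does not happen and that some job has size $1$. If $\sigma$ is finite, the volume of the round left at time $\sigma$ is at most $(k-1)h<1$. In either case $\sigma$ lies strictly after the end of the round.

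So, with probability at least $1-k\theta$, at least $k$ jobs of the round are unfinished at its end. Removing the conditioning, there is a fixed $\delta>0$ such that, with probability at least $1-(k+1)\theta$, at least $k$ of them have remaining time at least $\delta$. The same argument applies if all sizes in the round are scaled by a common factor.

We run $R$ consecutive rounds. Let $\delta_r$ be the value of $\delta$ for round $r$. Scale round $r+1$ so that its total size is always at most $2^{-r-1}\min\{\delta_1,\dots,\delta_r\}$. These choices depend on the algorithm but not on its coins. The rounds after round $r$ last at most $\delta_r/2$ in total. Let $\delta^*:=\min_r\delta_r/2$, and let $Y$ be the number of jobs with remaining time at least $\delta^*$ after the last round. Then $\E Y\ge Rk(1-(k+1)\theta)$.

Now release a job of size $\delta^*$ every $\delta^*$ time units, for an arbitrarily long time. In the first $s$ time units of this stream, the algorithm completes at most $\floor{s/\delta^*}$ jobs among the $Y$ jobs and the stream jobs. So it always has at least $Y$ active jobs, while the offline schedule has at most $R+1$. The competitive ratio is therefore at least $Rk(1-(k+1)\theta)/(R+1)$. This tends to $k$ as $R\to\infty$ and $\theta\to0$.\qed

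\section{The Opacity of Specific Models}\label{sec:models}

We verify Table~\ref{tab:models}. For its first four rows, we give scores that do not depend on the parameters of the model. They bound the opacity from above by Observation~\ref{obs:scores}, and they can be used directly in Theorem~\ref{thm:scores}.

\paragraph{Gradually revealed operations~\cite{LSSS26}.}
A job consists of at most $m$ operations, and the length of each is revealed when the previous one ends. The first length is revealed at release. Here $\ell$ is the remaining length of the current operation, so the peak is the longest operation seen so far. It is a $(1,m)$-score. A job with $m$ equal operations shows that $\kappa=m$.

\paragraph{Online estimates, predictions, and signaling~\cite{GKLSY26b}.}
In the online estimate model, $\mu_1,\mu_2\ge1$ and $\mu=\mu_1\mu_2$. A job of size $p$ shows an integer $\hat p\in[p/\mu_2,\mu_1p]$ at some integer elapsed time $s\le(1-\eps)p$. Predictions are the case $\eps=1$. Let $x(e):=e+1$ for $e<s$, and $x(e):=\max\{s,\hat p\}$ for $e\ge s$. For $e\le s$ we have $p-e\ge\eps p$, and always $x(e)\le\mu_1p$. Also $p\le\mu_2\hat p$. So these are $(\eps/\mu_1,\mu_2)$-scores, and $\kappa\le\mu/\eps$.

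In the $\eps$-signaling model, a job shows one signal without content, at some integer elapsed time $s\in[\eps p,(1-\eps)p]$. Let $x(e):=\min\{e+1,s\}$. Since $p-s\ge\eps s/(1-\eps)$ and $p\le s/\eps$, these are $(\eps/(1-\eps),1/\eps)$-scores. So $\kappa\le(1-\eps)/\eps^2$.

For the matching lower bounds, take a large even $n$ and let $s:=\floor{(1-\eps)n}$. For online estimates, take $\hat p:=\floor{\mu_1n}$ and $p:=\floor{\mu_2\hat p}$. For signaling, take $p:=\floor{s/\eps}$. In both models, every size from $n$ to $p$ can show the same signal at elapsed time $s$. So $\ell\le\eps n+1$ from then on. At an elapsed time $e<s$, the history is consistent with a job of size $\ceil{(e+1)/(1-\eps)}$ that signals at $e+1$. So $\ell\le\eps n+2$. Hence $\kappa\ge p/(\eps n+2)$, which tends to $\mu/\eps$ and to $(1-\eps)/\eps^2$, respectively.

\paragraph{Progress bars.}
Let $0<\delta<1/2$. At each elapsed time $e$, a job of size $p$ shows a real number within $\delta$ of $e/p$. Let $a:=2\delta$, $\kappa_0:=(1-\sqrt a)^{-2}$, and $y:=e/p+a$. Every size consistent with the reading at $e$ is at least $e/y$. Therefore
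\begin{equation}\label{eq:bar}
\ell\ \ge\ \frac ey-e\ =\ p\left(\frac1{\kappa_0}-\frac{(y-\sqrt a)^2}{y}\right).
\end{equation}
If the job shows $e'/p+\delta$ at every elapsed time $e'$, then the size $\max\{e+1,\ceil{e/y}\}$ is consistent with all readings up to $e$. So this job has peak at most $p/\kappa_0+1$, and $\kappa\ge\kappa_0$.

For the upper bound, first let $a\ge1/4$, so that $\kappa_0\ge4$. Peaks are at least $1$, so we may assume $p>\kappa_0$. Take $e:=\ceil{(\sqrt a-a)p}<p$. Then $\sqrt a\le y\le\sqrt a+1/p$, and~\eqref{eq:bar} gives $\ell/p\ge1/\kappa_0-2/\kappa_0^2\ge1/(\kappa_0+4)$. For $a<1/4$, the model is a subset of the one with $a=1/4$, so its opacity is at most $8$. In all cases, $\kappa_0\le\kappa\le\kappa_0+7$.

\end{document}
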